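\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\wS}{\widetilde{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}

\title{\bf An Area Argument for the Limit Cycle of a Two-gene Network with Hysteresis and Equal Degradation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the stability theorem of Shu and Sanfelice on a hybrid two-gene network with hysteresis. As in their theorem, the degradation rates are equal and the parameters lie in the oscillatory range. The proof rests on the fact that two triangles with the same base and height have the same area. It shows that the limit cycle is globally exponentially stable, with no need for their conditions on the slopes of its edges. Under those conditions, it also gives their estimate on the distance to the lines carrying the cycle, for every solution that does not begin with a jump against the direction of the cycle. This exception is missing from the original statement, and we show that it cannot be removed. Two exact examples illustrate the results.
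\end{abstract}

\section{Introduction}

\subsection{Oscillations in piecewise linear gene networks}

Piecewise linear models of gene regulation go back to Glass and Kauffman \cite{GK}. When all proteins degrade at the same rate, a trajectory consists of straight segments, each directed toward a focal point. Glass and Pasternack \cite{GP} used this fact to study oscillations through the eigenvalues of a linear fractional return map. Snoussi \cite{Sn} obtained periodic orbits of negative feedback loops from a fixed point argument. Farcot and Gouz\'e \cite{FG} proved uniqueness and stability of these orbits for three or more genes, using monotone concave maps and an alignment property of the focal points. With two genes, the same models converge to an equilibrium \cite{FG}.

\subsection{The limit cycle created by hysteresis}

Shu and Sanfelice \cite{SS} added hysteresis to the two-gene loop and wrote the result as a hybrid system in the sense of \cite{GST}. For equal degradation rates $\gamma$ and parameters in the oscillatory range, the system has a quadrilateral cycle $S$. Extending its four edges to lines gives a set $\wS$. Their main result, \cite[Theorem~3.7]{SS}, assumes four inequalities between the slopes of these lines and makes two assertions:
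\begin{enumerate}
\item $\wS$ is globally asymptotically stable, and the distance from a solution to $\wS$ is at most $e^{-\gamma t}$ times its initial value.
\item Every solution converges to $S$.
\end{enumerate}
Their proof adds an auxiliary state with a set-valued reset map, applies a Lyapunov theorem to the enlarged system, and ends with an argument on $\omega$-limit sets. Later work by Lou, Li, and Sanfelice \cite{LLS1,LLS2} treats general hybrid limit cycles and relates their stability to that of Poincar\'e maps.

\subsection{Contributions and organization of the paper}

We work in the setting of \cite[Theorem~3.7]{SS} and obtain both assertions from one identity between areas, Lemma~\ref{lem:area}. The proof uses no auxiliary state, no stability theory for hybrid systems, and no formula for the vertices of $S$. No result of \cite{SS} is assumed. The outcome is as follows.
\begin{enumerate}
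\item The first assertion needs a correction. The model lets a solution that starts on certain threshold lines jump backward, against the direction of the cycle, at $t=0$. Such a jump can leave $\wS$, so the assertion is false as printed (Proposition~\ref{prop:sharp}). Under the slope conditions, we prove it for all other solutions. For the exceptional ones, we prove it from the end of their backward jumps, of which there are at most two.
\item The second assertion holds in a stronger form. The cycle $S$ is globally exponentially stable, with no slope conditions and no exceptional solutions.
\end{enumerate}

The idea of following the distance to $\wS$ is due to \cite{SS}, where its change at forward jumps is computed from the slopes. We weight this distance so that it becomes an area, and we pass from $\wS$ to $S$ by convexity. The equal-area step is Proposition~I.37 of Euclid, used much as in Newton's proof of the area law. It applies because the focal points are aligned as in \cite{FG}. Area also underlies the classical formula for the derivative of a planar return map (see \cite{CBC}), and mode-dependent Lyapunov functions are standard \cite{Br}.

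Section~\ref{sec:model} describes the model. Section~\ref{sec:dyn} contains the theorem and its proof, and Section~\ref{sec:ex} gives the examples. Two short preliminary proofs are in the Appendix.

\section{A Hybrid Model of the Two-Gene Network}
\label{sec:model}

\subsection{Solutions and stability notions}

A hybrid system may flow in a set $C$ and may jump from a set $D$; where both are possible, either may occur \cite{GST}. A solution $z(t,j)$ is indexed by the time $t$ and the number $j$ of jumps made so far. It is \emph{maximal} if it cannot be extended. A set is \emph{stable} if solutions that start close enough to it stay within any prescribed distance of it. It is \emph{globally attractive} if every maximal solution converges to it, and \emph{globally asymptotically stable} if it has both properties.

Our states are pairs $z=(x,q)$ with $x\in\R^2$ and $q\in\{0,1\}^2$. As in \cite{SS}, the distance to a closed set $A$ of states is
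\[
d((x,q),A):=\min\{|x-\zeta| : (\zeta,q)\in A\}.
\]
We write $\dist$ for Euclidean distance in the plane.

\subsection{Geometry of the model}

The system $\HS$ of \cite{SS} has protein concentrations $x\in\R^2_{\ge0}$ and logic variables $q\in\{0,1\}^2$. During flows, $q$ is constant and
\[
\dot x_1=k_1(1-q_2)-\gamma_1x_1,\qquad \dot x_2=k_2q_1-\gamma_2x_2 .
\]
For $\nu=1,2$, let $\theta_\nu^\pm:=\theta_\nu\pm h_\nu$, where $\theta_\nu$ is a threshold and $h_\nu$ is the half width of the hysteresis. The flow set $C$ is defined by one constraint for each $\nu$:
\[
x_\nu\le\theta_\nu^+\ \text{ if } q_\nu=0,\qquad x_\nu\ge\theta_\nu^-\ \text{ if } q_\nu=1 .
\]
The jump set $D$ consists of the points of $C$ where one of these constraints is an equality. A jump flips one $q_\nu$ whose constraint is an equality, and leaves $x$ unchanged. Throughout, we assume
\begin{equation}\label{eq:A}
\gamma_1=\gamma_2=\gamma>0,\qquad 0<\theta_\nu^-<\theta_\nu^+<u_\nu:=k_\nu/\gamma\quad(\nu=1,2).
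\end{equation}
This is the oscillatory range, case~5 of \cite[Table~1]{SS}, with equal rates. The upper bounds $\theta_\nu^{\max}$ imposed there are not needed.

We replace $q$ by a \emph{mode} $i$, taken modulo $4$, and attach to each mode a focal point $a_i$ and a half-plane $H_i$ with boundary line $\ell_i$:
\[
\begin{array}{c|cccc}
i&1&2&3&4\\\hline
q&(0,0)&(1,0)&(1,1)&(0,1)\\
a_i&(u_1,0)&(u_1,u_2)&(0,u_2)&(0,0)\\
H_i&x_1\le\theta_1^+&x_2\le\theta_2^+&x_1\ge\theta_1^-&x_2\ge\theta_2^-
\end{array}
\]
In mode $i$, the point $x$ lies in $C_i:=\R^2_{\ge0}\cap H_i\cap H_{i+1}$, and flowing for a time $\tau$ acts as the homothety
\begin{equation}\label{eq:flow}
x\mapsto a_i+e^{-\gamma\tau}(x-a_i).
\end{equation}
From $\ell_i$ there is a \emph{forward jump} to mode $i+1$. From $\ell_{i+1}$ there is a \emph{backward jump} to mode $i-1$.

Let $B:=[0,u_1]\times[0,u_2]$ and $h:=\min\{h_1,h_2\}$. Two properties can be read from the table and \eqref{eq:A}; see Figure~\ref{fig}.
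\begin{itemize}
\item[(P1)] The points $a_i$ and $a_{i+1}$ lie outside $H_i$, at the same distance $w_i>0$ from $\ell_i$.
\item[(P2)] The line $\ell_{i-1}$ and the point $a_i$ lie in the interior of $H_{i+1}$. The parallel lines $\ell_{i-1}$ and $\ell_{i+1}$ are at least $2h$ apart.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.15]
\fill[blue,opacity=0.18] (3,1)--(3,1.7)--(5,0)--cycle;
\fill[red,opacity=0.18] (3,1)--(3,1.7)--(5,5)--cycle;
\draw (0,0) rectangle (5,5);
\draw[gray] (3,0)--(3,5) node[above,black]{$\ell_1$};
\draw[gray] (2,0)--(2,5) node[above,black]{$\ell_3$};
\draw[gray] (0,3)--(5,3) node[right,black]{$\ell_2$};
\draw[gray] (0,2)--(5,2) node[right,black]{$\ell_4$};
\draw[very thick] (1,2)--(3,1)--(4,3)--(2,4)--cycle;
\draw[dashed] (3,1)--(5,0) (4,3)--(5,5) (2,4)--(0,5) (1,2)--(0,0);
\node[below right] at (5,0) {$a_1$};
\node[above right] at (5,5) {$a_2$};
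\node[above left] at (0,5) {$a_3$};
\node[below left] at (0,0) {$a_4$};
\node[above left] at (1,2) {$p_0$};
\node[below left] at (3,1) {$p_1$};
\node[below right] at (4,3) {$p_2$};
\node[above right] at (2,4) {$p_3$};
\fill (3,1.7) circle (1.5pt) node[left]{$x$};
\end{tikzpicture}
\caption{\emph{The box $B$, the threshold lines, and the cycle. The two shaded triangles have the same area.}}
\label{fig}
\end{figure}

\section{Dynamical Properties of the Model}
\label{sec:dyn}

\subsection{Existence of solutions}

\begin{proposition}\label{prop:sol}
Assume \eqref{eq:A}. Every maximal solution makes $j_0\le2$ backward jumps, and these precede any flow or forward jump. It then makes infinitely many forward jumps, at times tending to infinity. Every point of $C$ is the initial point of a maximal solution with $j_0=0$.
\end{proposition}

The proof is in Appendix~\ref{app:sol}. In particular, $j_0=0$ for every solution that starts in $C\setminus D$.

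\subsection{Characterization of the cycle}

\begin{proposition}\label{prop:cycle}
Assume \eqref{eq:A}. There are points $p_i\in B\cap\ell_i$, with $p_0=p_4$, such that each $p_i$ lies strictly between $p_{i-1}$ and $a_i$.
\end{proposition}

The proof is in Appendix~\ref{app:cycle}. By \eqref{eq:flow}, such points are the vertices of a periodic orbit, as described in \cite[(10)--(13)]{SS}. Fix any such points. Let $S_i$ be the segment $[p_{i-1},p_i]$, and let $L_i$ be the line through $p_{i-1}$, $p_i$, and $a_i$. The sets of interest are
\[
S:=\bigcup_{i=1}^4S_i\times\{i\}\ \subset\ \wS:=\bigcup_{i=1}^4L_i\times\{i\}.
\]
By (P1), the point $a_i$ is on neither $\ell_{i-1}$ nor $\ell_i$. Hence $L_i$ crosses both lines, and its slope $m_i$ is finite and nonzero.

\subsection{Stability analysis}

Put $r_i:=|a_i-p_i|$ and $s_i:=|a_{i+1}-p_i|$. Since $p_{i+1}$ lies strictly between $p_i$ and $a_{i+1}$,
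\begin{equation}\label{eq:rs}
r_{i+1}<s_i .
\end{equation}
The following identity describes every forward jump.

\begin{lemma}\label{lem:area}
Assume \eqref{eq:A}. For each $x\in\ell_i$,
\begin{equation}\label{eq:area}
r_i\dist(x,L_i)\;=\;w_i\,|x-p_i|\;=\;s_i\dist(x,L_{i+1}).
\end{equation}
\end{lemma}

\begin{proof}
By (P1), the triangles $x\,p_i\,a_i$ and $x\,p_i\,a_{i+1}$ both have height $w_i$ over the base $[x,p_i]$. So the middle term is twice the area of each. The outer terms are the same doubled areas, computed from the bases $[p_i,a_i]\subset L_i$ and $[p_i,a_{i+1}]\subset L_{i+1}$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}. Let $z$ be a maximal solution to $\HS$, and let $j_0\le 2$ be its number of backward jumps.
\begin{enumerate}
\item If
\begin{equation}\label{eq:slopes}
|m_1|\le\min\{|m_2|,|m_4|\},\qquad |m_3|\le\min\{|m_2|,|m_4|\},
\end{equation}
then, for all $(t,j)\in\dom z$ with $j\ge j_0$,
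\begin{equation}\label{eq:lines}
d(z(t,j),\wS)\le e^{-\gamma t}\,d(z(0,j_0),\wS).
\end{equation}
Thus $\wS$ is globally attractive for $\HS$, and globally asymptotically stable when backward jumps are disallowed.
\item Whether or not \eqref{eq:slopes} holds, for all $(t,j)\in\dom z$,
\begin{equation}\label{eq:cycle}
d(z(t,j),S)\le Ke^{-\gamma t}\,d(z(0,0),S),
\end{equation}
where $K$ does not depend on $z$. Thus $S$ is globally asymptotically stable for $\HS$, and every maximal solution converges to $S$.
\end{enumerate}
\end{theorem}

For $j_0=0$, inequality \eqref{eq:lines} is the estimate of \cite[Theorem~3.7]{SS}. Item~2 also shows that $S$ is the only periodic orbit, so the points $p_i$ are unique.

\begin{proof}
The homothety \eqref{eq:flow} has its center on $L_i$. Therefore
\begin{equation}\label{eq:decay}
\text{flowing for a time $\tau$ multiplies $d(z,\wS)$ by $e^{-\gamma\tau}$.}
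\end{equation}

\emph{Item 1.} By \eqref{eq:area}, a forward jump from mode $i$ multiplies $d(z,\wS)$ by $r_i/s_i$. For odd $i$ the line $\ell_i$ is vertical, so $r_i=w_i\sqrt{1+m_i^2}$ and $s_i=w_i\sqrt{1+m_{i+1}^2}$. For even $i$ it is horizontal, and the same formulas hold with reciprocal slopes. Hence \eqref{eq:slopes} says exactly that $r_i\le s_i$ for all $i$. With \eqref{eq:decay}, this gives \eqref{eq:lines}.

\emph{Item 2.} Suppose first that $j_0=0$, and write $\delta:=d(z(0,0),S)$. Consider the doubled area
\[
V(x,i):=r_i\dist(x,L_i).
\]
It decays at rate $\gamma$ during flows, by \eqref{eq:decay}. A forward jump multiplies it by $r_{i+1}/s_i<1$, by \eqref{eq:area} and \eqref{eq:rs}. Initially it is at most $\delta\max_n r_n$, because $S\subset\wS$. So at a jump from mode $i$ at time $t$, \eqref{eq:area} gives
\[
|x-p_i|=\frac{V(x,i)}{w_i}\le K_0e^{-\gamma t}\delta,\qquad K_0:=\frac{\max_n r_n}{\min_n w_n}\ge1 .
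\]
Since $p_i\in S_i\cap S_{i+1}$, the bound $d(z,S)\le K_0e^{-\gamma t}\delta$ holds just before and just after each jump. It also holds initially, and hence at both ends of every interval of flow. On such an interval, $x$ is an affine function of $\sigma:=e^{-\gamma t}$, by \eqref{eq:flow}. The distance to a segment is convex, so $\dist(x,S_i)-K_0\sigma\delta$ is a convex function of $\sigma$. Being nonpositive at both ends, it is nonpositive throughout. This proves \eqref{eq:cycle} with constant $K_0$.

If $j_0>0$ and the initial mode is $i$, then $x(0,0)\in\ell_{i+1}$. By (P1) and (P2), the line $\ell_{i-1}$ separates $\ell_{i+1}$ from $S_i$, so $d(z(0,0),S)\ge2h$. For fixed $x$, the values of $d(z,S)$ in any two modes differ by at most $\diam B$. Applying the previous case from $z(0,j_0)$ therefore gives \eqref{eq:cycle} with $K=K_0\bigl(1+\diam B/(2h)\bigr)$.

In both items, convergence follows because $t\to\infty$ along $z$, by Proposition~\ref{prop:sol}.
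\end{proof}

\subsection{Necessity of the restrictions}

Neither restriction in item~1 of Theorem~\ref{thm:main} can be dropped.

\begin{proposition}\label{prop:sharp}
Assume \eqref{eq:A}.
\begin{itemize}
\item[(a)] Some solution that begins with a backward jump has $d(z(0,0),\wS)=0<d(z(0,1),\wS)$. In particular, $\wS$ is not stable for $\HS$.
\item[(b)] If \eqref{eq:slopes} fails, then \eqref{eq:lines} fails for some solution with $j_0=0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $x^\circ:=(\theta_1^+/\theta_1^-)\,p_3$. Since $a_4=0$ and $p_3\in\ell_3\cap H_4$, we have $x^\circ\in L_4\cap\ell_1\cap C_4$. So $(x^\circ,4)$ belongs to $\wS$ and may jump backward to $(x^\circ,3)$. The lines $L_3$ and $L_4$ are distinct, since the line through $a_3$ and $a_4$ is vertical. They meet only at $p_3\ne x^\circ$, so $x^\circ\notin L_3$.

(b) Here $r_i>s_i$ for some $i$. By \eqref{eq:area}, a forward jump from any point of $C_i\cap\ell_i$ other than $p_i$ increases $d(z,\wS)$.
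\end{proof}

Part (a) does not conflict with the computation at jumps in \cite{SS}, which covers only the four forward transitions. The state $(x^\circ,4)$ also shows that $\wS\setminus S$ meets $C$. The $\omega$-limit argument in \cite{SS} takes these sets to be disjoint; the convexity step above replaces that argument.

\section{Numerical examples}
\label{sec:ex}

In both examples $\gamma=1$. All values are exact and can be checked from \eqref{eq:flow}.

\subsection{A cycle that satisfies the slope conditions}

Take $k_1=k_2=13$, $\theta_1=\theta_2=13/2$, and $h_1=h_2=1/2$. Then
\[
p_0=(4,6),\quad p_1=(7,4),\quad p_2=(9,7),\quad p_3=(6,9).
\]
The slopes are $m_1=m_3=-2/3$ and $m_2=m_4=3/2$, so \eqref{eq:slopes} holds. Each forward jump multiplies $d(z,\wS)$ by $2/3$. The backward jump from mode $4$ at $x^\circ=(7,21/2)\in B$ raises this distance from $0$ to $\sqrt{13}/2$.

\subsection{A cycle that violates the slope conditions}

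Take $k_1=k_2=28$, $\theta_1=21$, $\theta_2=17$, and $h_1=h_2=1$. Then
\[
p_0=(16,16),\quad p_1=(22,8),\quad p_2=(25,18),\quad p_3=(20,20).
\]
Now $|m_1|=4/3>1=|m_4|$, so \eqref{eq:slopes} fails. The jump from mode $4$ to mode $1$ multiplies $d(z,\wS)$ by $4\sqrt2/5>1$, but it halves $V$. The cycle is globally exponentially stable by item~2 of Theorem~\ref{thm:main}.

\section{Conclusion}

For equal degradation rates and parameters in the oscillatory range, the area of the triangle formed by the state, the next vertex of the cycle, and the current focal point does not increase at forward jumps and decays exponentially during flows. This yields global exponential stability of the cycle. The slope conditions of \cite{SS} are needed only to keep the unweighted distance to $\wS$ from increasing at forward jumps. The argument uses straight trajectories, and we make no claim for $\gamma_1\ne\gamma_2$.

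\appendix
\section{Proofs of the Preliminary Results}

\subsection{Proof of Proposition~\ref{prop:sol}}
\label{app:sol}

Jumps land in $C$: by (P2), $C_i\cap\ell_i\subset C_{i+1}$ and $C_i\cap\ell_{i+1}\subset C_{i-1}$. From any point of $C_i$, the flow \eqref{eq:flow} moves straight toward $a_i$ and stays in $\R^2_{\ge0}$. By (P2), it lies in the interior of $H_{i+1}$ at all positive times. By (P1), it reaches $\ell_i$ in finite time, possibly zero, and must then jump. So a solution can always be continued to a further forward jump.

A backward jump from mode $i$ needs $x\in\ell_{i+1}$. We have just seen that this fails after a flow of positive length. It also fails after a forward jump into mode $i$, since then $x\in\ell_{i-1}$. Three consecutive backward jumps from mode $i$ would need $x\in\ell_{i+1}\cap\ell_{i-1}=\emptyset$, so $j_0\le2$.

Finally, $x$ stays in the convex hull of $B$ and $x(0,0)$, so its speed is bounded. Between one forward jump and the next but one, it travels from some $\ell_{i-1}$ to $\ell_{i+1}$, a distance of at least $2h$. Hence the jump times tend to infinity. \qed

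\subsection{Proof of Proposition~\ref{prop:cycle}}
\label{app:cycle}

Let $I_i:=B\cap\ell_i\cap H_{i+1}$, a nonempty compact segment. For $x\in I_{i-1}\subset H_i$, property (P1) shows that $[x,a_i]$ meets $\ell_i$ in exactly one point $\pi_i(x)$, which differs from $a_i$ and depends continuously on $x$. By (P2) and convexity, $\pi_i(x)$ lies in $B$ and in the interior of $H_{i+1}$. Thus $\pi_4\circ\pi_3\circ\pi_2\circ\pi_1$ maps $I_0$ continuously into itself. By the intermediate value theorem, it has a fixed point $p_0$. Put $p_i:=\pi_i(p_{i-1})$. Each $p_i$ lies in the interior of $H_{i+1}$, so it differs from $p_{i+1}\in\ell_{i+1}$. Hence $p_i$ is strictly between $p_{i-1}$ and $a_i$ for every $i$. \qed

\end{document}
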